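# Two Shared References Suffice for Bayes-Optimal Multi-View Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view clustering (MVC) tries to recover, without labels, the classes that a supervised learner would predict. The recent DiFuMVC method embeds distributions with an isolation kernel whose random reference objects are shared by all views. Its analysis leaves open whether the embeddings determine the distributions and whether the labels are correct. We prove that two shared references per partition carry enough information for both. One clustering rule, built on these embeddings, recovers the number of classes and attains the supervised Bayes risk on every identifiable mixture of conditionally independent views. The views may follow arbitrary laws on metric spaces of finite Hausdorff dimension. No separation, rank, eigengap or smoothness condition is used. The radius gate of the isolation feature is essential: with plain Voronoi cells in $\mathbb R^d$, determining all distributions takes exactly $d+1$ references. We also show that, as the number of references grows, the normalized cross-view kernel of DiFuMVC converges to the density ratio between the joint law of two views and the product of their marginals.

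## 1 Introduction

MVC groups $n$ unlabeled objects, each observed in $V$ spaces with unrelated geometries. In the standard model, every object has a hidden class and its views are independent given that class. The natural benchmark is the Bayes risk, which is the error of the best classifier when the model is known.

DiFuMVC (Anonymous, 2027) asks whether *representation*, *fusion* and *clustering* can all be carried out on explicit distributions. It draws $\psi$ reference objects, partitions every view around them, repeats this $R$ times, and summarizes distributions by kernel mean embeddings (KMEs). Its theorems bound sampling and Monte Carlo error for a component rule fixed in advance. They do not show that distinct distributions have distinct embeddings, or that the output is related to the classes. This leaves a question: *do shared-reference embeddings retain everything needed to cluster optimally, and at what resolution $\psi$?*

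They do, already at $\psi=2$. At that resolution a feature records only which side of the triangle formed by a point and two references is shortest. **(I) Representation** by the frequencies of these outcomes determines a distribution. **(II) Fusion** of the outcomes across views determines the joint mixture. **(III) Clustering** by the least confident soft assignment that reproduces the fused frequencies attains the Bayes risk.

Our contributions are:

- We prove almost sure Bayes consistency at every fixed $\psi\ge2$, with an unknown number of classes, for every identifiable mixture on finite-dimensional views (Theorem 5). Without identifiability, no method can determine the mixture.
- We find the exact resolution at which isolation KMEs become injective for all data laws in $\mathbb R^d$. It is $2$ with the radius gate and $d+1$ without it (Theorems 1 and 2).
- We identify the limit of the cross-view kernel. This explains why a point of one view can be compared with a KME of another (Theorem 4).

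Our rule uses the features of DiFuMVC but replaces its later steps. We do not claim that the original pipeline is consistent.

## 2 Related Work

We group earlier results by whether they concern embeddings, mixtures, or the tools we borrow.

**Isolation and comparison kernels.** Isolation kernels were introduced by Ting et al. (2018), with Voronoi cells in Qin et al. (2019) and gated cells in Ting et al. (2020). The last paper states that the gated kernel is characteristic for strictly positive densities as $R\to\infty$. Its argument finds cells that separate points and cut the region where two densities differ. It does not show that such a cell has different masses under the two laws, and Theorem 2 shows that separating points is not enough in general.

At $\psi=2$, Voronoi features are the triplet comparisons of Kleindessner & von Luxburg (2017), and gated features are the outlier queries of Heikinheimo & Ukkonen (2013). Masses of balls determine measures under geometric or doubling conditions (Wang et al., 2024; Chen & Dubey, 2024), but not on all compact spaces (Davies, 1971). Shared anchors also underlie relative representations (Moschella et al., 2023). The density ratio in Theorem 4 is the target of nonparametric canonical correlation analysis (Michaeli et al., 2016).

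**Multi-view mixtures.** Hall & Zhou (2003) and Allman et al. (2009) give conditions for identifiability. The estimation guarantees known to us assume a particular sufficient condition, as in Table 1. They provide rates, which we do not. Aragam et al. (2020) study Bayes-optimal clustering of nonparametric mixtures under separation conditions.

Table 1: Guarantees for multi-view methods.

| Work | Main condition | Conclusion |
|---|---|---|
| Song et al. (2014); Bonhomme et al. (2016) | three views with linearly independent classes | class laws, with rates |
| Lyu & Yang (2025) | enough incoherent views | class densities, with rates |
| DiFuMVC | fixed component rule, eigengap | stable spectral subspace |
| Theorem 5 | identifiability | class count, posteriors, Bayes risk |

**Borrowed tools.** Differentiation along doubling radii comes from non-doubling harmonic analysis (Hytönen, 2010). That products of half-space indicators in $\mathbb R^d$ reduce to degree $d$ is due to Varchenko & Gelfand (1987). Breiman (2004) proved a related completeness result for trees with $d+1$ leaves. Our consistency proof combines the compactness argument of Wald (1949) with minimum-norm regularization (Engl et al., 1989). Theorem 4 uses the method of Stone (1977).

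## 3 Clustering from Shared References

### 3.1 Problem setting

View $v$ is a separable metric space $\mathcal X_v$. In any view, $|x-z|$ denotes the distance and $B(x,s)$ the closed ball. Objects $X_1,X_2,\dots$ are i.i.d. with law
$$P=\sum_{c=1}^k\pi_c\bigotimes_{v=1}^VP_{vc},\qquad \pi_c>0,$$
and $Y_i$ is the hidden class of $X_i$. The marginal of view $v$ is $\mu_v$, and its class posterior is $\eta_{vc}=\pi_c\,dP_{vc}/d\mu_v$. Write $L^*$ for the Bayes risk of predicting $Y$ from all views.

The mixture is *identifiable* if every representation of $P$ by at most $k$ product laws with positive weights is this one, up to relabeling.

A law $\mu$ is *finite-dimensional* if
$$\liminf_{s\downarrow0}\frac{\log\mu B(x,s)}{\log s}<\infty\quad\text{for }\mu\text{-a.e. }x.\tag{1}$$
Every law on a space of finite Hausdorff dimension satisfies (1). Otherwise, for each $\alpha$, the bound $\mu B(x,s)\le s^\alpha$ would hold for all $s$ below some $s_0$ on a set of positive measure. The mass distribution principle would then give dimension at least $\alpha$. In particular, (1) covers every Borel law on $\mathbb R^d$ and every law on a countable space.

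### 3.2 Stage I: Representation

A partition $\Omega=(z_1,\dots,z_\psi)$ consists of independent reference objects drawn from $P$. In view $v$, a point $x$ *activates* reference $j$ if both of the following hold:

- $z_j^{(v)}$ is its nearest reference, with ties going to the smallest index;
- $|x-z_j^{(v)}|\le\min_{l\ne j}|z_j^{(v)}-z_l^{(v)}|$.

The second condition is the *gate*. Let $\phi^{(v)}_{\Omega,j}(x)$ be the activation indicator. This is the feature of DiFuMVC. Dropping the gate gives the *Voronoi* feature.

Consider a single view with law $\mu$. The population kernel is $\kappa_\psi(x,y)=\mathbb E\sum_j\phi_{\Omega,j}(x)\phi_{\Omega,j}(y)$. The KME of a finite signed measure $\nu$ has squared norm
$$\iint\kappa_\psi\,d\nu\,d\nu=\mathbb E\sum_j\Big(\int\phi_{\Omega,j}\,d\nu\Big)^2.$$
We call the kernel *faithful* if this is positive for every nonzero $\nu\ll\mu$. Every mixture component of $\mu$ is absolutely continuous with respect to $\mu$, so a faithful kernel distinguishes all possible clusters.

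**Theorem 1 (Two gated references).** *For every finite-dimensional law and every $\psi\ge2$, the gated kernel is faithful.*

The proof is in Appendix B. Without the gate, the answer depends on the dimension.

**Theorem 2 (Exact Voronoi threshold).** *Let $\psi\ge2$.*

*(a) If $\psi\ge d+1$, the Voronoi kernel is faithful for every law on Euclidean $\mathbb R^d$.*

*(b) If $2^\psi>N$, it is faithful for every law supported on $N$ points of any metric space.*

*(c) If $\psi\le d$, it is not faithful for a certain law on $2^d$ points of $\mathbb R^d$.*

*Proof.* For (a) and (b), suppose that $\nu\ll\mu$ gives mass zero to every cell of almost every partition. The cells cover the space, so $\int d\nu=0$.

Let $h^{<}_{a,b}$ and $h^{\le}_{a,b}$ be the indicators of $|x-a|<|x-b|$ and $|x-a|\le|x-b|$. Cell $j$ has indicator
$$\prod_{l<j}h^<_{z_j,z_l}\prod_{l>j}h^\le_{z_j,z_l}.$$
Fix a typical center $a$. By Fubini's theorem, $\nu$ annihilates almost every product of $\psi-1$ such factors with center $a$, whatever the number of strict factors.

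Let $S_a^<$ and $S_a^\le$ be the supports, in the separable space $L^1(|\nu|)$, of the laws of $h^<_{a,b}$ and $h^\le_{a,b}$ for $b\sim\mu$. The integral of a product of indicators is continuous in each factor. So $\nu$ annihilates *every* product of $\psi-1$ members of $S_a=S_a^<\cup S_a^\le$. Repeating a factor gives the same conclusion for shorter products. For almost every $b$, both indicators belong to $S_a$.

Next, any $\psi$ of the indicators miss some pattern in $\{0,1\}^\psi$. In case (b) this follows by counting. In case (a), after complementing the strict ones, they have the form $\mathbb I[\ell_j\ge0]$ with $\ell_j$ affine. Since $\psi>d$, there is a nontrivial relation $\sum_j\lambda_j\ell_j\equiv C$ with $C$ constant. Changing its sign if needed, either $C<0$, or $C=0$ and some $\lambda_j<0$. No point then has $\ell_j\ge0$ exactly for the indices with $\lambda_j\ge0$.

A missing pattern is an identity $\prod_{j\in J}h_j\prod_{j\notin J}(1-h_j)=0$. Expanding it writes $h_1\cdots h_\psi$ as a linear combination of shorter subproducts. By induction, $\nu$ annihilates products of any length of those $h^<_{a,b},h^\le_{a,b}$ that lie in $S_a$.

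Hence, for an i.i.d. sequence $Z_1,Z_2,\dots$, almost surely all Voronoi cells of $Z_1,\dots,Z_m$ have $\nu$-mass zero for all $m$. Let $N_m(x)$ be the point nearest to $x$ among these. Then $\int g(N_m(x))\,d\nu(x)=0$ for bounded continuous $g$. The sequence is almost surely dense in the support of $\mu$, so $N_m(x)\to x$ there. Dominated convergence gives $\int g\,d\nu=0$, and so $\nu=0$.

For (c), let $\mu$ be uniform on the points $(2^{-i}\xi_i)_{i\le d}$ with $\xi\in\{0,1\}^d$. Suppose $a$ and $b$ first differ in bit $i$. Since $4^{-i}>\sum_{l>i}4^{-l}$, a point of the set is closer to $a$ if its $i$th bit agrees with $a$, and closer to $b$ otherwise. Each cell therefore depends on at most $\psi-1<d$ bits. The uniform laws on even-parity and odd-parity strings give it the same mass. □

### 3.3 Stage II: Fusion

One shared partition yields a contingency table across the views. For a measure $Q$ on $\prod_v\mathcal X_v$, set
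$$T_\Omega(Q)_{j_1\dots j_V}=\int\prod_{v=1}^V\phi^{(v)}_{\Omega,j_v}(x^{(v)})\,dQ(x).$$
These tables form the joint KME of $Q$. For a product law, each table is the outer product of the corresponding per-view KME blocks.

Sharing makes the partitions of different views dependent, and the references never visit combinations of views that $P$ excludes. So Theorem 1 cannot simply be applied one view at a time. The joint law is still determined.

**Theorem 3 (Shared tables determine the mixture).** *Let $\psi\ge2$ and let every $\mu_v$ be finite-dimensional. Let $Q$ be a finite mixture of product laws with the same marginals as $P$. If $T_\Omega(Q)=T_\Omega(P)$ for $P^{\otimes\psi}$-almost every $\Omega$, then $Q=P$.*

Appendix B proves this together with Theorem 1.

DiFuMVC fuses views $p$ and $q$ differently, through the cross-view kernel
$$\kappa^{pq}_\psi(x,y)=\mathbb E\sum_j\phi^{(p)}_{\Omega,j}(x)\,\phi^{(q)}_{\Omega,j}(y).$$
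The next result says what this kernel measures. It does not assume a mixture model. Call a law *tie-free* if three independent draws satisfy $|X-X'|\ne|X-X''|$ almost surely.

**Theorem 4 (Limit of the cross-view kernel).** *Let views $p\neq q$ be Euclidean with tie-free marginals. Suppose their joint law has a density $\varrho$ with respect to $\mu_p\otimes\mu_q$. As $\psi\to\infty$,*
$$\psi\,\kappa^{pq}_\psi(x,y)-\kappa^{pp}_\psi(x,x)\,\kappa^{qq}_\psi(y,y)\,\varrho(x,y)\longrightarrow0\quad\text{in }L^1(\mu_p\otimes\mu_q).$$
*If $\mu_p$ has a Lebesgue density, then $\kappa^{pp}_\psi(x,x)\to\theta_p$ almost everywhere. Here $\theta_p\ge1/2$ is the volume of a unit ball divided by the volume of the union of two unit balls with centers at distance one.*

The proof is in Appendix C. When both marginals have densities, the population fusion edge from $x$ to a fixed component $C$ of positive mass in view $q$ therefore satisfies
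$$\psi\,\mathbb E\big[\kappa^{pq}_\psi(x,X^{(q)})\mid X^{(q)}\in C\big]\longrightarrow\theta_p\theta_q\,\frac{\Pr(X^{(q)}\in C\mid X^{(p)}=x)}{\Pr(X^{(q)}\in C)}$$
in $L^1(\mu_p)$. The geometries of the two views survive only in the constant $\theta_p\theta_q$.

### 3.4 Stage III: Clustering

A *point–distribution graph with $m$ classes* is an array $W_{ivc}\ge0$, for $i\le n$, $v\le V$ and $c\le m$, such that
$$\sum_cW_{ivc}=1\quad\text{for all }i,v,\qquad w_c:=\frac1n\sum_iW_{ivc}\ \text{ does not depend on }v.$$
Its distribution nodes and fused law are
$$Q_{vc}=\frac1{nw_c}\sum_iW_{ivc}\,\delta_{X_i^{(v)}},\qquad Q_W=\sum_cw_c\bigotimes_vQ_{vc},$$
where classes with $w_c=0$ are omitted. Let $P_n$ be the empirical law of the sample.

**Algorithm 1.**

1. Split the first $R\psi$ objects into consecutive reference tuples $\Omega_1,\dots,\Omega_R$, each shared by all views.
2. Call $W$ *feasible* if
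$$\frac1R\sum_{r=1}^R\|T_{\Omega_r}(Q_W)-T_{\Omega_r}(P_n)\|_F^2\le n^{-1/2}.\tag{2}$$
3. Let $\widehat k$ be the least $m$ admitting a feasible graph. Among feasible graphs with $\widehat k$ classes, let $\widehat W$ minimize $\|W\|_F$.
4. Return $\widehat Y_i=\arg\max_c\ \widehat w_c^{\,1-V}\prod_v\widehat W_{ivc}$.

Ties are resolved by a fixed measurable rule. The graph with one class per object is feasible, and the feasible set for each $m$ is compact. So the algorithm is well defined.

Matching KMEs controls only averages of $W$, which oscillating assignments can also reproduce. Minimizing the norm selects the least confident assignment and removes these oscillations.

### 3.5 The guarantee across the three stages

**Theorem 5 (Bayes consistency under identifiability).** *Fix any $\psi\ge2$, and let $R\to\infty$ with $R=o(\sqrt n)$. For every identifiable mixture with finite-dimensional marginals, almost surely $\widehat k=k$ for all large $n$, and*
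$$\min_\sigma\frac1n\sum_{i,v,c}\big(\widehat W_{iv\sigma(c)}-\eta_{vc}(X_i^{(v)})\big)^2\to0,\qquad \min_\sigma\frac1n\sum_i\mathbb I\big[\widehat Y_i\ne\sigma(Y_i)\big]\to L^*,$$
*where $\sigma$ ranges over permutations of the classes.*

The proof is in Appendix D. References, distributions and labels all come from the same sample. Theorem 2 shows what happens to this guarantee without the gate.

**Corollary 1 (Clustering without the gate).** *Let $V\ge2$ views lie in $\mathbb R^d$, and run Algorithm 1 with Voronoi features. If $\psi\le d$, it eventually returns one class on some identifiable two-class mixture with $L^*=0$, whether or not references are shared. If $\psi\ge d+1$ and each view receives its own independent references, the conclusions of Theorem 5 hold for every identifiable mixture.*

**Complexity.** The features need $O(nVR\psi)$ distance evaluations, and each table has $\psi^V$ entries. The graph has $\widehat kV$ distribution nodes, compared with up to $kV^2$ in DiFuMVC. Averaging the weights of objects with identical features in a view preserves feasibility and does not increase the norm. Step 3 thus has at most $mV(\psi+1)^R$ unknowns, whatever $n$ is. It is nonconvex.

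## 4 Examples

Theorem 5 applies to the following mixtures, neither of which meets the three-view rank condition.

**Two overlapping views.** Let $V=k=2$ and write $\pi=\pi_1$ and $\eta_v=\eta_{v1}$. Suppose each $\eta_v$ has essential infimum $0$ and essential supremum $1$. This holds for two Gaussians with equal covariance and distinct means, however close. Identification by such tail conditions is known (Jochmans et al., 2017), and the check is short. We have
$$\frac{dP}{d(\mu_1\otimes\mu_2)}=1+\frac{(\eta_1-\pi)(\eta_2-\pi)}{\pi(1-\pi)}.$$
So any other representation has two classes and, after relabeling, satisfies $\tilde\eta_v-\tilde\pi=\alpha_v(\eta_v-\pi)$ with
$$\alpha_v>0,\qquad \alpha_1\alpha_2=\frac{\tilde\pi}{\pi}\cdot\frac{1-\tilde\pi}{1-\pi}.$$
The constraint $0\le\tilde\eta_v\le1$ bounds each $\alpha_v$ by both factors on the right. This forces $\tilde\pi=\pi$ and $\alpha_v=1$. Algorithm 1 therefore attains the Bayes risk even when both views are unimodal, without knowing their parametric form.

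**Classes that no view reveals.** Let the four classes be the bit pairs $(a,b)$. Let three views have disjointly supported laws indexed by $a$, $b$ and $a\oplus b$ respectively. Each view has only two distinct class laws. Three independent bits with constant parity must each be constant, so every product component of $P$ lies within one class. The mixture is therefore identifiable.

## 5 Conclusion

Distributions can be kept explicit through all three stages with no asymptotic loss of accuracy. Two gated references per partition determine each view, determine the joint mixture when shared, and support Bayes-optimal labels whenever the mixture is identifiable. Without the gate, the required resolution grows with the dimension. Rates and efficient algorithms under weak quantitative forms of identifiability remain to be found.

## A Limitations

Theorem 5 is asymptotic and assumes aligned, conditionally independent views. We give no efficient solver for Step 3 of Algorithm 1 and report no experiments. Condition (1) excludes infinite-dimensional laws, and we do not know whether the gated kernel is faithful for every law on Hilbert space. We have not determined the exact threshold for Voronoi tables with shared references.

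## B Proofs of Theorems 1 and 3

**Lemma 1 (Differentiation along doubling radii).** *Let $\mu$ be finite-dimensional. For almost every $x$ there are radii $s_i=s_i(x)\downarrow0$ such that, for each $f\in L^1(\mu)$,*
$$\frac1{\mu B(x,s_i)}\int_{B(x,2s_i)}|f-f(x)|\,d\mu\to0\quad\text{for a.e. }x.\tag{3}$$

*Proof.* Call $s\in\{10^{-l}:l\ge1\}$ $D$-doubling at $x$ if $0<\mu B(x,10s)\le D\mu B(x,s)$. For almost every $x$, some integer $D$ has infinitely many such radii. Otherwise the successive mass ratios would tend to infinity, contradicting (1). Let $D(x)$ be the least such integer, and let $s_i(x)$ list its doubling radii.

Put $Mg(x)=\sup_i\mu B(x,s_i)^{-1}\int_{B(x,2s_i)}|g|\,d\mu$. For each point of $E=\{D(x)\le D,\ Mg>\lambda\}$, choose a ball $B(x,2s)$ witnessing $Mg>\lambda$. The $5r$ covering lemma selects disjoint balls whose enlargements $B(x,10s)$ cover $E$. They are countably many, since each has positive mass. Hence $\mu(E)\le D\|g\|_1/\lambda$.

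Write $f=f_0+g$ with $f_0$ bounded and continuous. On $\{D(x)\le D\}$, the upper limit in (3) is at most $Mg(x)+D|g(x)|$. There it exceeds $2\lambda$ on a set of measure at most $2D\|g\|_1/\lambda$. Since $\|g\|_1$ can be made arbitrarily small, (3) follows. □

**Lemma 2 (Two cells form two balls).** *In one view, let $a,b$ be the first two references and $\rho=|a-b|$. Suppose that $\rho=0$, or that all other references are farther than $3\rho$ from $a$. Then $\phi_1+\phi_2$ is the indicator of*
$$U(a,b)=B(a,\rho)\cup B(b,\rho).$$

*Proof.* In both cases the two gates have radius $\rho$, so only points of $U(a,b)$ can activate $a$ or $b$. If $\rho=0$, the point $a$ activates reference 1 by the tie rule. Otherwise a point of $U(a,b)$ is within $2\rho$ of $a$, hence farther than $\rho$ from all other references. Its nearest reference is $a$ or $b$, at distance at most $\rho$. □

Both theorems follow from one statement. Write $\mu^\otimes=\bigotimes_v\mu_v$.

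**Proposition 1.** *Let $\psi\ge2$ and let the $\mu_v$ be finite-dimensional. Let $f=\sum_l\prod_vf_{vl}$ be a finite sum with $f_{vl}\in L^1(\mu_v)$. If $T_\Omega(f\mu^\otimes)=0$ for $P^{\otimes\psi}$-almost every $\Omega$, then $f=0$ $P$-almost everywhere.*

*Proof.* For $P$-almost every $a=(a_v)_v$, the following hold:

- With $z_1=a$, the table vanishes for almost every choice of $z_2,\dots,z_\psi$.
- Relation (3) holds at $a_v$ for all $f_{vl}$ and all $\eta_{vc}$.
- Some class $c$ has $\eta_{vc}(a_v)>0$ in every view.

Fix such $a$ and $c$. For an index $i$, set $s_v=s_i(a_v)$ if $a_v$ is not an atom of $\mu_v$. Set $s_v=0$ if it is an atom, in which case (3) is trivial. Define
$$E_v=\{b\in B(a_v,s_v):\ \mu_vB(a_v,|a_v-b|)\ge\tfrac12\mu_vB(a_v,s_v)\}.$$
The rest of $B(a_v,s_v)$ is empty or an increasing union of balls, each with less than half its mass. So $\mu_v(E_v)\ge\frac12\mu_vB(a_v,s_v)$.

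By (3), the average of $\eta_{vc}$ over $E_v$ tends to $\eta_{vc}(a_v)>0$. For large $i$, therefore,
$$P\Big(\prod_vE_v\Big)\ge\pi_c\prod_vP_{vc}(E_v)>0.$$
Let $F$ be the set of objects farther than $3s_v$ from $a_v$ in every view where $a_v$ is not an atom. Then $P(F)\to1$.

So for each large $i$ we can choose $z_2=b\in\prod_vE_v$ and $z_3,\dots,z_\psi\in F$ for which the table vanishes. Sum its entries over $\{1,2\}^V$. With $U_v=U(a_v,b_v)$, Lemma 2 gives
$$\sum_l\prod_v\int_{U_v}f_{vl}\,d\mu_v=0.$$
We have $U_v\subset B(a_v,2s_v)$ and $\mu_v(U_v)\ge\frac12\mu_vB(a_v,s_v)$. By (3), the average of $f_{vl}$ over $U_v$ tends to $f_{vl}(a_v)$. Dividing by $\prod_v\mu_v(U_v)$ and letting $i\to\infty$ gives $f(a)=0$. □

Theorem 1 is the case $V=k=1$ with $f=d\nu/d\mu$.

For Theorem 3, every component of $Q$ with positive weight has factors absolutely continuous with respect to the $\mu_v$. Apply Proposition 1 to $f=d(Q-P)/d\mu^\otimes$. The two densities agree almost everywhere on the set where that of $P$ is positive. This set therefore has $Q$-mass one, and $Q=P$. □

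## C Proof of Theorem 4

Write $\mu=\mu_p$ and $\mu'=\mu_q$. Unless another measure is shown, integrals use $\mu$ in $x,z$ and $\mu'$ in $y,w$. Put
$$u=\mu(U(x,z)),\qquad u'=\mu'(U(y,w)),\qquad J=\int_{U(x,z)\times U(y,w)}\varrho\,d(\mu\otimes\mu').$$
Apart from ties, $x$ activates a reference at $z$ exactly when all other references avoid $U(x,z)$. Therefore
$$\psi\kappa^{pq}_\psi(x,y)=\int_{z,w}A\,\varrho(z,w),\qquad \kappa^{pp}_\psi(x,x)\,\kappa^{qq}_\psi(y,y)=\int_{z,w}A_0,$$
where
$$A=\psi^2(1-u-u'+J)^{\psi-1},\qquad A_0=\psi^2[(1-u)(1-u')]^{\psi-1}.$$
Since $J\le\min(u,u')$, both are at most $gg'$, where $g=\psi(1-u)^{(\psi-1)/2}$ and $g'$ is defined likewise.

Let $t(x,z)=\mu B(x,|x-z|)$. Then $t\le u$, and $t(x,\cdot)$ is uniform on $[0,1]$ for almost every $x$. Hence
$$\int_z\psi(1-u)^{\alpha(\psi-1)}\le1/\alpha\qquad(0<\alpha\le1).\tag{4}$$
Because $u$ is symmetric, the same bound holds for the integral in $x$. The $L^1$ error in the theorem is at most
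$$\int gg'\,|\varrho(z,w)-\varrho(x,y)|+\int\varrho(x,y)\,|A-A_0|.\tag{5}$$

**First term.** For $\varepsilon>0$ and almost every $x$,
$$\int_{z:|x-z|>\varepsilon}g\le2\big(1-\mu B(x,\varepsilon)\big)^{(\psi+1)/2}\to0,$$
and likewise for $g'$. So the first term of (5) tends to zero when $\varrho$ is replaced by a bounded Lipschitz function $\varrho_0$. By (4), the replacement costs at most $8\|\varrho-\varrho_0\|_1$, which can be made arbitrarily small.

**Second term.** For any $L>0$, it is at most $L\int|A-A_0|+4\|(\varrho-L)_+\|_1$. It thus suffices to prove $\int|A-A_0|\to0$.

Fix $K>0$. By (4) with $\alpha=1/4$, the region $\max(u,u')>K/\psi$ contributes at most $16e^{-K/8}$. The remaining region has measure at most $(K/\psi)^2$. On it,
$$|A-A_0|\le\psi^3|J-uu'|\le\psi^3\Big[(L+1)uu'+\int_{U(x,z)}e_L\,d\mu\Big],$$
where $e_L(\zeta)=\int(\varrho(\zeta,w)-L)_+\,d\mu'(w)$. The first summand contributes at most $(L+1)K^4/\psi$.

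For the second summand we use Stone's lemma (Devroye et al., 1996, Lemma 11.1). It states that, for every law on $\mathbb R^d$ and every $\zeta$,
$$\mu\{x:t(x,\zeta)\le\tau\}\le\gamma\tau,$$
with $\gamma$ depending only on $d$. If $\zeta\in B(x,|x-z|)$ and $u\le K/\psi$, then both $t(x,\zeta)$ and $t(x,z)$ are at most $K/\psi$. Treating the ball around $z$ symmetrically gives
$$(\mu\otimes\mu)\{(x,z):\ u\le K/\psi,\ \zeta\in U(x,z)\}\le2\gamma(K/\psi)^2.$$
The second summand therefore contributes at most $2\gamma K^3\|e_L\|_1$. Letting $\psi$, then $L$, then $K$ tend to infinity proves the first claim.

Finally, at a Lebesgue point $x$ of positive density, $t(x,z)/u\to\theta_p$ as $z\to x$. Points $z$ at a fixed positive distance from $x$ contribute nothing in the limit. Since $t(x,\cdot)$ is uniform, $\int_z\psi(1-u)^{\psi-1}\to\theta_p$. □

## D Proofs of Theorem 5 and Corollary 1

### D.1 A set of sample paths of probability one

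Let $\mathcal A_v$ be the countable algebra generated by the cells of $\Omega_1,\Omega_2,\dots$ in view $v$ and the sets $\{\eta_{vc}>b\}$ with $b$ rational. Almost surely the following three properties hold.

**(E1)** Uniformly over $r\le R$, the empirical means of $\eta_{vc}$, of $\eta_{vc}^2$, of $\eta_{vc}\phi^{(v)}_{\Omega_r,j}$ and of $\prod_v\phi^{(v)}_{\Omega_r,j_v}$ are within $O(\sqrt{\log n/n})$ of their $P$-integrals.

To see this, condition on $\Omega_r$ and apply Hoeffding's inequality to the other $n-\psi$ objects. The references change each mean by $O(\psi/n)$. A union bound and the Borel–Cantelli lemma finish the argument.

**(E2)** The empirical mass of each $A\in\mathcal A_v$ tends to $\mu_v(A)$.

Each such set is a Boolean expression involving finitely many objects, and there are countably many expressions. Condition on those objects and apply the strong law.

**(E3)** If $Q$ is a finite mixture of product laws with marginals $\mu_v$, and $T_{\Omega_r}(Q)=T_{\Omega_r}(P)$ for all $r\ge1$, then $Q=P$.

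The feature vectors $(\phi^{(v)}_{\Omega_r,j})_{v,j}$ are i.i.d. in the separable space $\prod_vL^1(\mu_v)^\psi$. They are therefore almost surely dense in the support of their law. For every $Q$ with marginals $\mu_v$, the table is Lipschitz in these indicator functions. Equality of tables thus extends to almost every $\Omega$, and Theorem 3 applies.

Fix a path with these properties.

### D.2 The posteriors are nearly feasible

Let $\tau=n^{-1/3}$, and let $\bar\eta_{vc}$ be the empirical mean of $\eta_{vc}$. Define
$$W^*_{ivc}=(1-\tau)\,\eta_{vc}(X_i^{(v)})+\pi_c-(1-\tau)\bar\eta_{vc}.$$
By (E1), $\bar\eta_{vc}-\pi_c=o(\tau)$, so $W^*\ge0$ for large $n$. Its entries sum to one over $c$, and their mean over $i$ is $\pi_c$ in every view. Thus $W^*$ is a graph with $k$ classes, uniformly within $O(\tau)$ of the posteriors.

For any graph,
$$T_\Omega(Q_W)_{j_1\dots j_V}=\sum_cw_c^{1-V}\prod_v\Big(\frac1n\sum_iW_{ivc}\,\phi^{(v)}_{\Omega,j_v}(X_i^{(v)})\Big).\tag{6}$$
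By (E1) and (6), the tables of $Q_{W^*}$ and of $P_n$ are both within $O(\tau)$ of those of $P$, uniformly in $r\le R$. The left side of (2) is $O(n^{-2/3})$, so $W^*$ is eventually feasible. In particular, $\widehat k\le k$ eventually.

### D.3 Identification of weak limits

Take any subsequence, and pass to a further one on which $\widehat k=m$ is constant. Put
$$\Lambda^n_{vc}=\frac1n\sum_i\widehat W_{ivc}\,\delta_{X_i^{(v)}}.$$
By a diagonal argument, we may assume that $\Lambda^n_{vc}(A)$ converges to some $\Lambda_{vc}(A)$ for all $A\in\mathcal A_v$.

The limits are nonnegative and finitely additive, and they sum over $c$ to $\mu_v$ by (E2). Being dominated by a measure, they are countably additive and extend to $\sigma(\mathcal A_v)$. They have densities $\tilde\eta_{vc}\ge0$ with $\sum_c\tilde\eta_{vc}=1$. The mass $\tilde\pi_c=\int\tilde\eta_{vc}\,d\mu_v=\lim\widehat w_c$ does not depend on $v$. Define
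$$Q=\sum_{c:\tilde\pi_c>0}\tilde\pi_c\bigotimes_v\frac{\tilde\eta_{vc}}{\tilde\pi_c}\,\mu_v .$$
This mixture has marginals $\mu_v$.

Fix $r$. Term $c$ of (6) is at most $w_c$, so classes of vanishing weight disappear and $T_{\Omega_r}(Q_{\widehat W})\to T_{\Omega_r}(Q)$. Feasibility gives
$$\|T_{\Omega_r}(Q_{\widehat W})-T_{\Omega_r}(P_n)\|_F^2\le Rn^{-1/2}\to0.$$
With (E1), this shows $T_{\Omega_r}(Q)=T_{\Omega_r}(P)$. By (E3), $Q=P$.

Identifiability now forces $m=k$. After relabeling, it also gives $\tilde\pi_c=\pi_c$ and $\tilde\eta_{vc}=\eta_{vc}$ almost everywhere.

### D.4 Strong convergence

Let $H=\sum_{v,c}\int\eta_{vc}^2\,d\mu_v$. Since $\widehat k=k$ on the subsequence, minimality gives
$$\frac1n\|\widehat W\|_F^2\le\frac1n\|W^*\|_F^2\to H.$$
Each $\eta_{vc}$ is a uniform limit of $\mathcal A_v$-simple functions, so $\sum_{v,c}\int\eta_{vc}\,d\Lambda^n_{vc}\to H$. Expanding the square,
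$$\limsup\frac1n\sum_{i,v,c}\big(\widehat W_{ivc}-\eta_{vc}(X_i^{(v)})\big)^2\le H-2H+H=0.$$
Every subsequence has a further subsequence with these properties. Hence $\widehat k=k$ eventually, and the first limit in Theorem 5 holds.

### D.5 Labels

Relabel by a permutation attaining the minimum in the first limit. It depends only on the observed objects. Set
$$s_c(x)=\pi_c^{1-V}\prod_v\eta_{vc}(x^{(v)}),\qquad S=\sum_cs_c=\frac{dP}{d\mu^\otimes}.$$
The posterior given all views is $p_c=s_c/S$, and $P(S=0)=0$.

Let $\Delta_i$ be the largest absolute difference, over $c$, between $s_c(X_i)$ and the score in Step 4 of Algorithm 1. Since $\widehat w_c\to\pi_c>0$ and all weights lie in $[0,1]$, the first limit gives $n^{-1}\sum_i\Delta_i\to0$. For every $\varepsilon>0$,
$$\max_cp_c(X_i)-p_{\widehat Y_i}(X_i)\le\mathbb I[S(X_i)\le\varepsilon]+2\Delta_i/\varepsilon.$$
Average over $i$, apply the strong law, and let $\varepsilon\downarrow0$ along the rationals. Almost surely,
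$$\frac1n\sum_i\big(1-p_{\widehat Y_i}(X_i)\big)\to\mathbb E\big[1-\max_cp_c(X)\big]=L^*.$$
Under every other relabeling, the corresponding average has lower limit at least $L^*$.

Given the objects, the classes $Y_i$ are independent with laws $p(X_i)$. By Hoeffding's inequality and Borel–Cantelli, the error rate under each of the $k!$ relabelings differs from its conditional mean by $o(1)$ almost surely. This proves the second limit. □

### D.6 Proof of Corollary 1

Let $\psi\le d$. Take two equally likely classes whose laws in every view are the even-parity and odd-parity laws of Theorem 2(c). Each view reveals the class, so $L^*=0$. Every product component of $P$ lies within one class, so the mixture is identifiable. Each cell has the same mass under both classes. Hence $P$ and $\mu^\otimes$ have identical tables, and by (E1) the one-class graph is eventually feasible.

Now let $\psi\ge d+1$, with independent references in different views. By Theorem 2(a), the map sending $\nu\ll\mu_v$ to its vector of cell masses in $L^2(\mu_v^{\otimes\psi};\mathbb R^\psi)$ is injective. On finite sums of product measures, the table is the tensor product of these maps, so it is injective too. This gives the conclusion of Theorem 3. Sections D.1–D.5 use only that conclusion and the fact that the partitions are i.i.d., each built from a fixed number of objects. They apply unchanged. □
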